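# The Exact Cost of Learning from Compressed Labels in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner holds the $n$ feature vectors of a $d$-dimensional generalized linear model. The labels are held by another party, who does not see the features and may send $Rd$ nats. We determine which combinations of sampling ratio, rate and accuracy are achievable when $n$ and $d$ grow proportionally. The result covers Gaussian features, every i.i.d. prior of finite variance and every label channel of finite mutual information. The answer is a scalar information bottleneck with side information at the decoder, and it comes with a strong converse for arbitrary encoders. The main step is a variational formula for the information carried by an arbitrary function of the labels. For linear regression with any prior, optimal compression acts exactly as extra Gaussian label noise. For halfspaces, it acts as random label flipping.

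## I. Introduction

Training sets are often assembled from parts that have different owners. One institution records the attributes of a population while another records the outcomes, or a sensor takes measurements whose design is known only to a distant processor. In such cases the labels have to be compressed without knowledge of the features that give them their meaning.

Without compression, the limits of learning are known precisely for generalized linear models with Gaussian features. When the number of samples is proportional to the dimension, the optimal error solves a scalar variational problem. This theory applies to labels processed one at a time. A good compressor processes them jointly, and so destroys the independence on which the theory rests.

Source coding theory suggests treating the features as side information at the decoder. However, they are not memoryless side information. A feature vector helps to predict its label only to the extent that the model has been learned from the other labels, which are themselves compressed. The rate therefore depends on the accuracy, and the accuracy on the rate. We determine the resulting tradeoff exactly.

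### A. Related work

Estimation from remotely compressed data goes back to Zhang and Berger [1] and Ahlswede and Burnashev [2], and is surveyed by Han and Amari [3]. These works keep the dimension fixed. Raginsky [4] gave achievability bounds for learning with observed inputs and compressed outputs, allowing the encoder to see the inputs. Hadar *et al.* [5] found the sharp minimax constant for one correlation coefficient. Rahmani *et al.* [6] treated high-dimensional covariances up to logarithmic factors.

In the proportional regime the question has been studied as quantized compressed sensing. Goyal *et al.* [7] discussed the cost of quantizing random measurements and the use of binning to reduce it. Kipnis *et al.* [8] analyzed an encoder that knows the matrix and first estimates the signal. For an encoder that does not know it, Kipnis, Reeves and Eldar [9], [10] computed the performance of Gaussian codebooks. These are analyses of particular schemes. We know of no earlier matching converse for an encoder that sees only the labels, even in linear regression with a Gaussian prior.

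For uncompressed labels, Reeves and Pfister [11] in the linear case and Barbier *et al.* [12] in general proved, under regularity conditions, the replica formula
$$
\lim_{d\to\infty}\tfrac1d I(\mathbf Y;\mathbf X)=\max_{0\le x\le1}\{\alpha I(Y;V_x)-F(x)\},\tag{1}
$$
written here in the notation of Section II. Mourrat [13] introduced a Hamilton–Jacobi approach to such formulas, which Chen and Xia [14] applied to multilayer models. We use the interpolation of [12] and an $L^1$ comparison argument of the kind used in [13], [14]. Those proofs need the free energy to concentrate, which fails for a general encoder.

Our scalar problem combines the Wyner–Ziv rate [15] with relevance constraints as in the information bottleneck [16]. Related tradeoffs govern oblivious relays [17] and the Gaussian CEO problem [18], whose converse also uses entropy powers.

### B. Our contribution

We give a single-letter characterization of the achievable region, with a strong converse. The main new step is to show that every encoder can be split into classes, at a cost of $O(1)$ nats, so that an analogue of (1) holds in each class. We then identify the optimal test channels for linear regression and for halfspaces, under every prior. In linear regression the optimal rate is strictly below that of the Gaussian codebooks of [9], [10].

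Section II states the result, Section III proves it and Section IV evaluates it. Section V lists what remains open. The longer proofs are in the appendices.

## II. Problem Definition and Main Result

### A. Notation and conventions

Logarithms are natural and alphabets are standard Borel. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\mathcal D$ for relative entropy. Bold letters denote objects with one row per sample. The variables $N,N'$ are standard Gaussians independent of everything else, and $\varphi_\tau$ is the density of $\mathcal N(0,\tau I_n)$.

### B. Learning from compressed labels

Let $P_0$ be a law on $\mathbb R$ with second moment $1$ and mean $\mu$, where $\mu^2<1$. Draw $\theta\sim P_0^{\otimes d}$ and put $w=\theta/|\theta|$, with $w=(1,\dots,1)/\sqrt d$ if $\theta=0$. The feature matrix $\mathbf X\in\mathbb R^{n\times d}$ has i.i.d. standard Gaussian entries and is independent of $\theta$.

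The labels $\mathbf Y$ are obtained by passing $\mathbf Z=\mathbf Xw$ through a memoryless channel $P_{Y|Z}$. We assume that $0<I(Y;Z)<\infty$ for $Z\sim\mathcal N(0,1)$. The pairs $(Z_i,Y_i)$ are i.i.d. and independent of $\theta$.

A *code* maps $\mathbf Y$ to a message $M$ in a finite set $\mathcal M$, and maps $(\mathbf X,M)$ to a unit vector $\hat w$. Shared randomness is allowed. It can always be fixed at its best value.

**Definition 1 (Achievable region).** The region $\mathcal R$ consists of the triples $(\alpha,R,q)\in(0,\infty)\times[0,\infty)\times[0,1]$ such that, for every $\eta>0$, there are codes for all large $d$ with
$$
n\le(\alpha+\eta)d,\qquad \log|\mathcal M|\le(R+\eta)d,\qquad \mathbb P\{(\hat w\cdot w)^2\ge q-\eta\}\to1 .
$$
This region is closed.

### C. A single-letter characterization

The prior enters through
$$
\Psi(s)=\frac s2-I(\theta_1;\sqrt s\,\theta_1+N),\qquad F(x)=\sup_{s\ge0}\Big\{\frac{sx}2-\Psi(s)\Big\},\quad x\in[0,1].\tag{2}
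$$
Let $(V_x)_{x\in[0,1]}$ be a standard Brownian motion with $V_1=Z$. A *test channel* is a variable $U$ with $I(U;Y)<\infty$ such that $U-Y-Z-(V_x)_x$ is a Markov chain. Its *potential* is
$$
\Lambda_{U,\alpha}(x)=F(x)+\alpha I(U;Y|V_x).\tag{3}
$$
One may think of $V_x$ as the part of $Z$ that a learner of accuracy $x$ can predict. For $x\le r$, the Markov property gives
$$
I(U;Y|V_x)=I(U;Y)-I(U;V_x)=I(U;Y|V_r)+I(U;V_r|V_x).\tag{4}
$$

**Definition 2 (Single-letter region).** A triple $(\alpha,R,q)$ belongs to $\mathcal R^*$ if there are a finite-valued test channel $U$ and $r\in[q,1]$ such that
$$
\Lambda_{U,\alpha}(r)=\min_{0\le x\le1}\Lambda_{U,\alpha}(x)\le R .
$$

**Theorem 1.** *The region $\mathcal R$ is the closure of $\mathcal R^*$. Moreover, if $(\alpha,R,q)$ lies outside this closure, every sequence of codes with $n\le\alpha d$ and $\log|\mathcal M|\le Rd$ satisfies*
$$
\mathbb P\{(\hat w\cdot w)^2\ge q\}\to0 .
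$$

By (4), the least rate in $\mathcal R^*$ at $(\alpha,q)$ is
$$
\inf_{r\ge q,\;U}\Big\{F(r)+\alpha I(U;Y|V_r)\;:\;\alpha I(U;V_r|V_x)\ge F(r)-F(x)\ \text{ for all }x\le r\Big\}.\tag{5}
$$
This is an information bottleneck with side information. It has one relevance constraint for each lower accuracy at which the learner could stall.

**Remark 1.** For linear regression with Gaussian noise and $\mathbb E\theta_1^4<\infty$, the theorem also holds with the scaling $\mathbf Z=\mathbf X\theta/\sqrt d$. The two versions of $\mathbf Z$ are at distance $O_{\mathbb P}(1)$, so the two models are mutually contiguous.

The following lemma lets us work with approximate minimizers and arbitrary alphabets.

**Lemma 1.**

1. *The function $F$ is convex and lower semicontinuous. It vanishes on $[0,\mu^2]$, and is finite and strictly increasing on $[\mu^2,1)$. Also $\Psi(s)=\max_{x\in[0,1]}\{sx/2-F(x)\}$.*
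2. *Suppose that for every $s>0$ there are a test channel $U$ and $r\ge q-s$ with*
$$
\Lambda_{U,\alpha}(r)\le R+s,\qquad \Lambda_{U,\alpha}(r)\le\Lambda_{U,\alpha}(x)+s\quad\text{for all }x\le r.\tag{6}
$$
*Then $(\alpha,R,q)$ lies in the closure of $\mathcal R^*$.*

*Proof.* The argument is in Appendix A. ∎

## III. Analysis of Arbitrary Encoders

In this section $n=\lfloor\alpha d\rfloor$. A *message* is any countably valued variable generated from $\mathbf Y$ and independent randomness. The terms $o(1)$ in the lemmas tend to zero as $d\to\infty$, uniformly over messages.

### A. Partial observations

Let $(\mathbf X_t)_{t\in[0,1]}$ be a matrix of independent Brownian motions with $\mathbf X_1=\mathbf X$. Let $(N_s)_{s\ge0}$ be an independent Brownian motion in $\mathbb R^d$. Put
$$
\mathbf V_r=(\mathbf X_1-\mathbf X_{1-r})w,\qquad S_s=s\theta+N_s .
$$
For $\xi=(t,s,r)$ with $t+r\le1$, let $O_\xi$ consist of the paths $\mathbf X_{[0,t]}$, $S_{[0,s]}$ and $\mathbf V_{[0,r]}$.

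Define $\Phi_M(\xi)$ as $1/d$ times the log-density of $P_{O_\xi|M}$ with respect to Wiener measure, evaluated at $O_\xi$. Given $\theta$, the paths $\mathbf X_{[0,t]}$ and $\mathbf V_{[0,r]}$ are independent Brownian motions. Bayes' rule therefore gives
$$
\Phi_M(\xi)=\frac1d\log\frac{P(M|O_\xi)}{P(M)}+\frac1d\sum_{j=1}^d\log\int e^{aS_{s,j}-sa^2/2}P_0(\mathrm da).\tag{7}
$$
The last term has mean $\Psi(s)$.

When $\tau=1-t-r>0$, the density of $O_\xi$ given $(\theta,\mathbf Z)=(\theta',\mathbf z')$ is
$$
L(\theta',\mathbf z')=\frac{\varphi_\tau(\mathbf z'-\mathbf X_tw'-\mathbf V_r)}{\varphi_1(\mathbf z')}\,e^{\theta'\cdot S_s-s|\theta'|^2/2},\tag{8}
$$
where $w'$ is the direction of $\theta'$. Hence $e^{d\Phi_M}$ is the integral of $L$ against $P_0^{\otimes d}\otimes P_{\mathbf Z|M}$.

Write $\langle\cdot\rangle$ for expectation given $(M,O_\xi)$, and set
$$
u=\frac{\mathbf Z-\mathbf X_tw-\mathbf V_r}{\tau},\qquad Q=|\langle w\rangle|^2,\qquad \Sigma=\langle ww^{\mathsf T}\rangle-\langle w\rangle\langle w\rangle^{\mathsf T}.
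$$
Unconditionally, $u\sim\mathcal N(0,I_n/\tau)$. By the law of large numbers, $\zeta_d^2:=\mathbb E|\theta/\sqrt d-w|^2\to0$.

**Lemma 2.** *For every message the following hold. The statements involving $u$ require $\tau>0$.*

1. *If one of $t,s,r$ increases while the others stay fixed, the increment of $\Phi_M$ is*
$$
\frac1{2d}\int|\langle g\rangle|^2+\frac1d\int\langle g\rangle\cdot\mathrm dW,\tag{9}
$$
*with $g=uw^{\mathsf T}$, $g=\theta$ and $g=u$, respectively. Here $W$ is a Brownian motion in the filtration of $(M,O_\xi)$.*
2. *The process $\langle u\rangle$ is a martingale in $s$ and in $r$.*
3. *We have $\mathbb E\big||\langle\theta\rangle|^2/d-Q\big|\le2\zeta_d$. For fixed $b,\delta>0$, uniformly in the remaining parameters,*
$$
\int_0^b\mathbb E\|\Sigma\|\,\mathrm ds=o(1),\tag{10}
$$
$$
\mathbb E\Big|\frac2\delta\big(\Phi_M(t,s+\delta,r)-\Phi_M(t,s,r)\big)-\frac1\delta\int_s^{s+\delta}Q\,\mathrm ds'\Big|=o(1).\tag{11}
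$$

*Proof.* Condition on $(\theta,\mathbf Z,M)$ and on the two observations that stay fixed. The moving observation is then a Brownian motion plus the square-integrable drift $g$. For $S$ this is the definition, and in the other cases $g$ is the gradient of $\log L$.

We use three standard facts from filtering [19, Chs. 7–8]. In the observer's filtration, such a process has drift $\langle g\rangle$ and is driven by a Brownian motion $W$. Its log-density with respect to Wiener measure is $\frac12\int|\langle g\rangle|^2+\int\langle g\rangle\cdot\mathrm dW$. Finally, the differential of the posterior mean of a fixed bounded variable is its posterior covariance with $g$ times $\mathrm dW$. The first two facts give (9).

The vector $u$ does not depend on $s$. As a function of $r$, it is the drift of a Brownian bridge ending at $\mathbf Z-\mathbf X_tw$, which is a martingale. Taking conditional expectations proves claim 2.

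The first bound in claim 3 follows from Cauchy–Schwarz. Together with (9), it bounds the left side of (11) by $2\zeta_d+2/\sqrt{\delta d}$. In the $s$ direction, $\mathrm d\langle w\rangle=\operatorname{Cov}(w,\theta)\,\mathrm dW$, so $\int_0^\infty\mathbb E|\operatorname{Cov}(w,\theta)|^2\mathrm ds\le1$. Since
$$
\Sigma=\operatorname{Cov}(w,\theta)/\sqrt d+\operatorname{Cov}(w,w-\theta/\sqrt d),
$$
the integral in (10) is at most $\sqrt{b/d}+b\zeta_d$. ∎

### B. A variational formula

Fix $\tau_0>0$ and $b<\infty$, and let
$$
\Omega=\{\xi:\ t,r\ge0,\ t+r\le1-\tau_0,\ 0\le s\le b\}.
$$
We use $K$ for constants depending only on $\alpha,\tau_0,b$. Joining two points through their coordinatewise minimum and applying (9), we get
$$
\mathbb E|\Phi_M(\xi)-\Phi_M(\xi')|\le K\big(|\xi-\xi'|+d^{-1/2}\big),\qquad \xi,\xi'\in\Omega.\tag{12}
$$
In particular $\mathbb E|\Phi_M(\xi)|\le K$, because $\Phi_M(0,0,0)=0$.

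An encoder may behave very differently on different label vectors, so $\Phi_M$ need not concentrate. It does concentrate once the input and output of the encoder are fixed.

**Lemma 3.** $\displaystyle\sup_{\xi\in\Omega}\mathbb E\big|\Phi_M(\xi)-\mathbb E[\Phi_M(\xi)\mid\mathbf Y,M]\big|=o(1)$.

*Proof.* The argument is in Appendix B. ∎

The encoder can therefore announce which behavior has occurred. For a discrete function $C$ of $(\mathbf Y,M)$, let $M^+=(M,C)$. By (7),
$$
\mathbb E|\Phi_{M^+}(\xi)-\Phi_M(\xi)|\le2H(C)/d.\tag{13}
$$
A subscript $c$ will indicate conditioning on the *class* $\{C=c\}$. Define
$$
\psi_c(x)=\mathbb E_c\Phi_{M^+}(0,0,x),\qquad G_c(s)=\max_{0\le x\le1}\Big\{\psi_c(x)-F(x)+\frac{sx}2\Big\}.
$$

**Lemma 4.** *For every $\epsilon>0$ there are $K_0$ and $d_0$ with the following property. For $d\ge d_0$ and every message $M$, there is a function $C$ of $(\mathbf Y,M)$ with $H(C)\le K_0$ such that, for all $s,x\in[0,1]$,*
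$$
\mathbb E|\Phi_{M^+}(1,s,0)-G_C(s)|\le\epsilon,\qquad \mathbb E|\Phi_{M^+}(0,0,x)-\psi_C(x)|\le\epsilon.\tag{14}
$$
*Each $\psi_c$ is continuous, convex and nondecreasing on $[0,1]$.*

*Proof.* The argument is in Appendix C. ∎

### C. Proof of the converse

Lemma 4 replaces the feature matrix by the memoryless side information $\mathbf V_r$. The auxiliary variable of Wyner and Ziv [15] then handles all the constraints in (5) at once.

**Lemma 5.** *Let $M$ be finite-valued, let $\mathbb P(C=c)\ge e^{-K_1}$, and let $r\in[0,1]$. There is a test channel $U$ such that, for all $x\le r$,*
$$
nI(U;Y|V_r)\le H_c(M|\mathbf V_r)+o(n),\qquad nI(U;V_r|V_x)\ge d\big(\psi_c(r)-\psi_c(x)\big)-o(n).
$$
*The error terms depend only on $n$, $K_1$ and $P_{Y|Z}$.*

*Proof.* The argument is in Appendix D. ∎

We now prove the last assertion of Theorem 1. It implies that $\mathcal R$ is contained in the closure of $\mathcal R^*$. Extra samples can be ignored, so take $n=\lfloor\alpha d\rfloor$.

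Suppose that $\mathbb P\{(\hat w\cdot w)^2\ge q\}\ge2\pi_0>0$ along a subsequence. Fix $s\in(0,1)$ and apply Lemma 4 with $\epsilon=\pi_0s^2/6$. All posterior quantities below refer to $M^+$.

*Choice of a class.* Put $\bar Q=s^{-1}\int_0^sQ(1,s',0)\,\mathrm ds'$. At $t=1$ the vector $\hat w$ is known to the observer. Hence
$$
(\hat w\cdot\langle w\rangle)^2\le Q,\qquad \mathbb E\big|(\hat w\cdot w)^2-(\hat w\cdot\langle w\rangle)^2\big|\le2\,\mathbb E\|\Sigma\|^{1/2}.
$$
By (10), $\mathbb E((\hat w\cdot w)^2-\bar Q)_+=o(1)$.

Let $r_c$ attain the maximum in $G_c(s)$. Then $G_c(s)-G_c(0)\le sr_c/2$, so (11) and (14) give
$$
\mathbb E\big((\hat w\cdot w)^2-r_C\big)_+\le4\epsilon/s+o(1).
$$
By Markov's inequality, for large $d$ the classes satisfying
$$
r_c\ge q-s,\qquad \mathbb E_c\Phi_{M^+}(1,0,0)\le G_c(0)+s\tag{15}
$$
have total probability at least $2\pi_0-4\epsilon/s^2-\epsilon/s-o(1)\ge\pi_0$.

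Let $K_1=2K_0/\pi_0$. Since $H(C)\le K_0$, the classes of probability below $e^{-K_1}$ have total probability at most $\pi_0/2$. We can thus fix a class $c$ that satisfies (15) and has probability at least $e^{-K_1}$. Write $r=r_c$.

*The rate within this class.* The definition of $r$ gives
$$
\psi_c(r)-F(r)\ge\psi_c(x)-F(x)-s/2\quad\text{for all }x.\tag{16}
$$
Combining (7), (15) and (16),
$$
\mathbb E_c[-\log P(M^+|\mathbf X)]\ \ge\ \mathbb E_c[-\log P(M^+|\mathbf V_r)]+d\,(F(r)-2s).
$$
The expectation on the right is at least $H_c(M|\mathbf V_r)$. The left side equals $H_c(M|\mathbf X)+\mathbb E_c[-\log P(c|\mathbf X)]$. This is at most $Rd+K_1$, because $\mathbb E_c\log[P(c|\mathbf X)/P(c)]$ is a relative entropy. Therefore
$$
F(r)+H_c(M|\mathbf V_r)/d\le R+2s+K_1/d.\tag{17}
$$

Take the test channel of Lemma 5. By (4), (16) and (17), for large $d$,
$$
\Lambda_{U,\alpha}(r)\le R+3s,\qquad \Lambda_{U,\alpha}(r)\le\Lambda_{U,\alpha}(x)+s\quad\text{for all }x\le r.
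$$
Since $s$ was arbitrary, Lemma 1 places $(\alpha,R,q)$ in the closure of $\mathcal R^*$. ∎

### D. Proof of achievability

Let $U$ and $r$ be as in Definition 2. We may assume $r>0$. Fix a small $\eta>0$.

Let $\mathbf U$ be the output of the test channel applied to each label, and regard it as a message. By the law of large numbers, $\Phi_{\mathbf U}(0,0,x)\to\psi(x):=\alpha I(U;V_x)$ in $L^1$.

Apply Lemma 4 with $\epsilon\to0$ so slowly that $H(C)=o(d)$. By (13) and (14), $\psi_C(x)\to\psi(x)$ in $L^1$ for each $x$. These functions are monotone and $\psi$ is continuous, so $\mathbb E\sup_x|\psi_C(x)-\psi(x)|\to0$. Consequently, in $L^1$,
$$
\Phi_{\mathbf U}(1,s,0)\to G(s):=\alpha I(U;Y)-\min_x\Big\{\Lambda_{U,\alpha}(x)-\frac{sx}2\Big\}.\tag{18}
$$

*Conveying $\mathbf U$.* Taking $s=0$ in (18), we get in probability
$$
\frac1d\log\frac{P(\mathbf U|\mathbf Y)}{P(\mathbf U|\mathbf X)}\to\Lambda_{U,\alpha}(r)\le R.\tag{19}
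$$
We use rejection sampling and hashing, as in Braverman and Rao [20]. The parties share $d|\mathcal U|^n$ independent pairs $(\mathbf u_j,a_j)$, uniform on $\mathcal U^n\times[0,1]$. The encoder selects the first $j$ with $a_j\le P(\mathbf u_j|\mathbf Y)$. This fails with probability at most $e^{-d}$, and otherwise $\mathbf u_j$ has law $P_{\mathbf U|\mathbf Y}$. It sends a random hash of $j$ into $\lceil e^{(R+2\eta)d}\rceil$ bins.

The learner lists all $j$ with $a_j\le e^{(R+\eta)d}P(\mathbf u_j|\mathbf X)$. The list has expected size at most $de^{(R+\eta)d}$. By (19), it contains the selected index with probability tending to one. The hash then identifies that index with probability tending to one.

*A list of estimates.* Fix $s\in(0,1)$. Suppose first that the learner also sees $S_{[0,s]}$, and let
$$
v=\frac1s\int_0^s\langle w\rangle\,\mathrm ds',\qquad \bar Q=\frac1s\int_0^sQ\,\mathrm ds',
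$$
computed at $t=1$ with message $\mathbf U$. We have $|v|^2\le\bar Q$, and $w\cdot v-\bar Q\to0$ in probability by (10). By (11) and (18), $\bar Q\to2(G(s)-G(0))/s\ge r$. Thus, with probability tending to one,
$$
w\cdot v/|v|\ge\sqrt r-\eta.\tag{20}
$$

Given $(\theta,\mathbf X,\mathbf U)$, the path $S_{[0,s]}$ has density $\exp(\theta\cdot S_s-s|\theta|^2/2)$ with respect to Wiener measure. At the true path, this density is at most $e^{2sd/3}$ with probability tending to one. So, with probability tending to one, the paths for which (20) holds have Wiener measure at least $\frac12e^{-2sd/3}$.

The learner draws $\lceil e^{sd}\rceil$ independent Brownian paths and computes $v/|v|$ from each. With probability tending to one, some member of this list satisfies (20).

*Selection from the list.* Since $I(Y;Z)>0$, there are a set $A$ and a Hermite polynomial $\mathrm{He}_k$, $k\ge1$, with $a:=\mathbb E[1_A(Y)\mathrm{He}_k(Z)]\ne0$. For a fresh sample $(X_0,Y_0)$ and a unit vector $v$,
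$$
\mathbb E[1_A(Y_0)\mathrm{He}_k(v\cdot X_0)\mid w]=a\,(v\cdot w)^k .
$$
The encoder sends the bits $1_A(Y_i)$ for $\lfloor\eta d\rfloor$ additional samples. Replace $\mathrm{He}_k$ by a bounded function within Gaussian $L^2$ distance $|a|\eta^k/4$. By Hoeffding's inequality, the learner estimates $(v\cdot w)^k$ within $\eta^k/2$, except with probability $2e^{-\kappa d}$. Here $\kappa>0$ does not depend on $s$.

Choose $s<\kappa$, so that a union bound covers the list. The candidate whose estimate is largest in absolute value then satisfies $|\hat w\cdot w|\ge\sqrt r-2\eta$. The code uses at most $(\alpha+\eta)d$ samples and $(R+3\eta)d$ nats. Since $\mathcal R$ is closed, Theorem 1 follows. ∎

**Remark 2.** Unless $(Z,Y)$ and $(-Z,Y)$ have the same law, $k$ can be chosen odd. The last step then also recovers the sign of $\hat w\cdot w$.

## IV. Evaluation of the Region

We use one observation throughout. Suppose that $r$ minimizes $\Lambda_{U,\alpha}$ and that
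$$
I(U';Y|V_x)\ge I(U;Y|V_x)\ \text{ for }x\le r,\quad\text{with equality at }x=r.\tag{21}
$$
Then $\Lambda_{U',\alpha}$ has a minimizer in $[r,1]$, with value at most $\Lambda_{U,\alpha}(r)$. Hence $U'$ can replace $U$.

### A. Linear regression and compressed sensing

**Corollary 1.** *Let $Y=Z+\sigma N$ with $\sigma>0$. For every prior, $\mathcal R$ is the closure of the region generated by the test channels $U=Y+\sqrt D\,N'$, $0<D\le\infty$. Their potentials are*
$$
F(x)+\frac\alpha2\log\Big(1+\frac{1-x+\sigma^2}{D}\Big).\tag{22}
$$
*If $P_0=\mathcal N(0,1)$, then $(\alpha,R,q)\in\mathcal R$ if and only if $q(1-q+\sigma^2)<\alpha(1-q)$ and*
$$
R\ge\frac12\log\frac1{1-q}-\frac q2-\frac\alpha2\log\Big(1-\frac{q(1-q+\sigma^2)}{\alpha(1-q)}\Big).\tag{23}
$$

*Proof.* Gaussian test channels are admissible by Lemma 1. Now fix any $U$. As an observation of $Y$, the variable $V_x$ is a Gaussian channel with signal-to-noise ratio
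$$
\gamma=(1-x+\sigma^2)^{-1}-(1+\sigma^2)^{-1}.
$$
Let $\nu=e^{2h(Y|U,V_x)}/(2\pi e)$, where $h$ is differential entropy. The I-MMSE identity [21] and the maximum entropy bound give
$$
\frac{\mathrm d}{\mathrm d\gamma}\frac1\nu=\frac{\mathbb E\operatorname{Var}(Y|U,V_x)}\nu\ge1 .
$$
It follows that
$$
\frac{e^{2I(U;Y|V_x)}-1}{1-x+\sigma^2}=\frac1\nu-\frac1{1-x+\sigma^2}
$$
is nondecreasing in $x$. For a Gaussian test channel it is the constant $1/D$. Choosing $D$ to match at $x=r$ gives (21).

For the Gaussian prior, $F(x)=-\frac12\log(1-x)-\frac x2$. The derivative of (22) has the sign of $x\big(1+\frac{\sigma^2+D}{1-x}\big)-\alpha$, which increases with $x$. The minimizer is therefore unique, and it equals $q$ when $1-q+\sigma^2+D=\alpha(1-q)/q$. Substitution gives the right side of (23). That expression is continuous, increases with $q$, and diverges at the boundary of the stated range. ∎

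A Gaussian codebook without binning produces the effective noise $D$ at rate $\frac\alpha2\log(1+(1+\sigma^2)/D)$ [9], [10]. This is the value of (22) at $x=0$. Since $F(x)=o(x)$ as $x\to0$, the minimum of (22) is strictly smaller for every prior and every finite $D$.

### B. Halfspaces

**Corollary 2.** *Let $Y=\operatorname{sign}(Z+\sigma N)$ with $\sigma\ge0$. For every prior, binary symmetric test channels generate $\mathcal R^*$. If $\sigma=0$ and $P_0=\mathcal N(0,1)$, then for $0<q<1$,*
$$
\inf\{R:(\alpha,R,q)\in\mathcal R\text{ for some }\alpha\}=\frac12\log\frac1{1-q}-\frac q2+\frac q2\sqrt{\frac{1+q}{1-q}}\,\arccos q.\tag{24}
$$

*Proof.* Write $P_{U|Y}(j|y)=\lambda_j(1+b_jy)$. Put $m_x=\mathbb E[Y|V_x]$, $A_k(x)=1-\mathbb Em_x^{2k}$ and $\beta_k=\sum_j\lambda_jb_j^{2k}$. The law of $m_x$ is symmetric, so expanding the even part of $(1+z)\log(1+z)$ gives
$$
I(U;Y|V_x)=\sum_{k\ge1}\frac{\beta_kA_k(x)}{2k(2k-1)}.\tag{25}
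$$
If $\sigma=0$ and $r=1$, then $U'=Y$ satisfies (21). Exclude this case, so that $A_k(r)>0$.

The variable $m_x$ is a fixed odd increasing function $m(T)$ of a centered Gaussian $T$ with variance $x/(1-x+\sigma^2)$. The ratio $A_{k+1}(x)/A_k(x)$ is the mean of $(1-m^{2k+2})/(1-m^{2k})$ under the law of $T$ reweighted by $1-m^{2k}$. The integrand increases with $|T|$, and the reweighted laws increase with $x$ in the likelihood ratio order on $|T|$. So $A_{k+1}/A_k$ is nondecreasing in $x$. Equivalently, $A_k(x)/A_k(r)$ is nonincreasing in $k$ when $x\le r$.

Let $U'$ be the binary symmetric channel whose correlation $b\in[0,1]$ gives $I(U';Y|V_r)=I(U;Y|V_r)$. The numbers
$$
\frac{(b^{2k}-\beta_k)A_k(r)}{2k(2k-1)}
$$
sum to zero. They change sign at most once, from positive to negative, because $\beta_k^{1/2k}$ is nondecreasing. Their sum against the nonincreasing weights $A_k(x)/A_k(r)$ is therefore nonnegative. This proves (21).

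Now take $\sigma=0$ and the Gaussian prior, so that $A_1(x)=\frac2\pi\arccos x$. The function $\kappa(r)=F'(r)\sqrt{1-r^2}$ is strictly increasing. Thus $r$ is the unique minimizer of $F(x)+\kappa(r)\arccos x$. The minimum is continuous and increasing in $r$, and at $r=q$ it equals the right side of (24).

Suppose that $r\in(0,1)$ minimizes $\Lambda_{U,\alpha}$, and define $\kappa$ by $\alpha I(U;Y|V_r)=\kappa\arccos r$. The monotonicity in $k$ gives $\alpha I(U;Y|V_x)\le\kappa\arccos x$ for $x\le r$. So $F+\kappa\arccos$ is minimized over $[0,r]$ at $r$, which forces $\kappa\ge\kappa(r)$. This proves the lower bound in (24).

For the upper bound, take binary symmetric channels with $\alpha b^2=\pi\kappa$ and $\alpha\to\infty$. By (25), $\alpha I(U;Y|V_x)\to\kappa\arccos x$ uniformly in $x$. Finally let $\kappa\downarrow\kappa(q)$. ∎

As $q\to1$, (24) equals $\frac12\log\frac1{1-q}+\frac12+o(1)$. The first term is the rate needed to cover the sphere by caps, that is, the rate of an encoder that knows $w$. Seeing only the labels thus costs an additional half nat per dimension at high accuracy.

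## V. Conclusions

We determined the optimal tradeoff between samples, communication and accuracy for generalized linear models whose labels are compressed without the features. Every encoder is matched asymptotically by a memoryless test channel combined with binning. The test channel can be taken Gaussian in linear regression and binary symmetric for halfspaces.

The codes constructed here are not computationally efficient, and the proof uses Gaussian features and a known prior. Noiseless real-valued labels are excluded by the condition $I(Y;Z)<\infty$. The value of feedback from the learner to the encoder also remains to be determined.

## Appendix A: Proof of Lemma 1

By the I-MMSE identity, $2\Psi'(s)=\mathbb E\big(\mathbb E[\theta_1|\sqrt s\,\theta_1+N]\big)^2$. This is continuous and increases from $\mu^2$ to $1$. Claim 1 follows by convex duality.

For claim 2, if $q\le\mu^2$, take $U$ constant and $r=\mu^2$. Assume now that $q>\mu^2$. If $U'$ is a finite quantization of $U$, then for every $x$,
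$$
0\le I(U;Y|V_x)-I(U';Y|V_x)=I(U;Y|U',V_x)\le I(U;Y)-I(U';Y).
$$
The right side can be made arbitrarily small. We may therefore assume that $U$ is finite-valued, with $2s$ in place of $s$ in (6). The probabilities $P(U=j|V_x)$ are continuous bounded martingales. Hence $I(U;V_x)$ is continuous and each potential attains its minimum.

Fix $0<\eta<q-\mu^2$, take $s\le\eta/2$, and put $\alpha'=(1+\eta)\alpha$. On $[0,r]$ we have $\Lambda_{U,\alpha'}=(1+\eta)\Lambda_{U,\alpha}-\eta F$. So for $x\le q-\eta$,
$$
\Lambda_{U,\alpha'}(x)-\Lambda_{U,\alpha'}(r)\ge\eta\big[F(q-\eta/2)-F(q-\eta)\big]-4s .
$$
This is positive for small $s$. All minimizers of $\Lambda_{U,\alpha'}$ then exceed $q-\eta$, and the minimum is at most $(1+\eta)(R+2s)$. Let $s\to0$ and then $\eta\to0$. ∎

## Appendix B: Proof of Lemma 3

Write $\mathbf X_t=\mathbf Bw^{\mathsf T}+\boldsymbol\Gamma(I-ww^{\mathsf T})$, where $\mathbf B=\mathbf X_tw$ and $\boldsymbol\Gamma$ has i.i.d. $\mathcal N(0,t)$ entries. The triples $(Y_i,B_i,V_{r,i})$ are i.i.d., and they are independent of the mutually independent variables $\theta,\boldsymbol\Gamma,N_s$.

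Suppose that the observations are changed while $M$ is kept, giving $\tilde L$ and $\tilde\Phi$. Jensen's inequality gives
$$
d\,(\Phi_M-\tilde\Phi)\le\big\langle\log(L/\tilde L)\big\rangle .\tag{26}
$$
The bracket integrates $(\theta',\mathbf z')$ against the original posterior. Under $\mathbb E\langle\cdot\rangle$, this pair has the law of $(\theta,\mathbf Z)$.

*Fluctuations given $\theta$.* Given $(\mathbf Y,M,\theta)$, the blocks $(B_i,V_{r,i},\Gamma_i)$, $i\le n$, and $N_s$ are independent. By the Efron–Stein inequality [22], the variance of $d\Phi_M$ is at most the sum of its expected variances in the separate blocks. The term of block $i$ equals $\mathbb E(d\Phi_M-d\tilde\Phi)_+^2$, where that block is resampled. By (8),
$$
\log(L/\tilde L)\le\frac1{2\tau}\Big(z_i'-\tilde B_i\,w\cdot w'-\tilde\Gamma_i\cdot(I-ww^{\mathsf T})w'-\tilde V_{r,i}\Big)^2 .
$$
Each of the four terms has fourth moment at most $3$. By (26), block $i$ contributes at most $K$ on average.

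The gradient of $d\Phi_M$ in $N_s$ is $\langle\theta\rangle$. By the Gaussian Poincaré inequality, this block contributes at most $s\mathbb E|\langle\theta\rangle|^2\le sd$. Hence
$$
\mathbb E\operatorname{Var}(\Phi_M\mid\mathbf Y,M,\theta)\le K/d .
$$

*Dependence on $\theta$.* The function $\bar\Phi(\theta)=\mathbb E[\Phi_M|\mathbf Y,M,\theta]$ is invariant under permutations of the coordinates. Draw two independent vectors from $P_0^{\otimes d}$, sort both, and apply one uniform permutation to both. Call the results $\theta$ and $\tilde\theta$.

This pair is exchangeable, and each member has law $P_0^{\otimes d}$. Given $(\mathbf Y,M)$, the values $\bar\Phi(\theta)$ and $\bar\Phi(\tilde\theta)$ are independent. Empirical measures converge in quadratic Wasserstein distance, so $\mathbb E|\theta-\tilde\theta|^2=o(d)$ and $\mathbb E|w-\tilde w|^2=o(1)$.

Form the observations for $\tilde\theta$ from the same $\mathbf B,\mathbf V_r,\boldsymbol\Gamma,N_s$. The matrix $\mathbf X_t$ changes in operator norm by at most
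$$
a=(|\mathbf B|+2\|\boldsymbol\Gamma\|)\,|w-\tilde w|,
$$
and $\mathbb Ea^2=o(d)$ by independence. Let $u'$ be the value of $u$ at $(\theta',\mathbf z')$. Then
$$
\log(L/\tilde L)\le a|u'|+\frac{a^2}{2\tau}+s|\theta'|\,|\theta-\tilde\theta| .
$$
By Cauchy–Schwarz, the right side has mean $o(d)$. Exchangeability and (26) now give
$$
\mathbb E\big|\bar\Phi(\theta)-\mathbb E[\Phi_M|\mathbf Y,M]\big|\le\mathbb E|\bar\Phi(\theta)-\bar\Phi(\tilde\theta)|\le2\,\mathbb E(\Phi_M-\tilde\Phi)_+=o(1).\qquad∎
$$

## Appendix C: Proof of Lemma 4

Fix $\tau_0\in(0,1/4)$ and $\gamma\in(0,1)$. Put $\bar p=2\alpha/\tau_0$, $\bar s=\bar p+2$ and $t_1=1-2\tau_0$, and define $\Omega$ with $b=\bar s+1$.

*Step 1: the classes.* Take a finite $(\gamma/K)$-net of $\Omega$, with $K$ as in (12). Let $C$ list the integers
$$
\big\lfloor\mathbb E[\Phi_M(\xi)|\mathbf Y,M]/\gamma\big\rfloor
$$
over the points $\xi$ of the net. Their number and their first absolute moments are bounded independently of $d$ and $M$. Hence so is $H(C)$.

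From now on write $\Phi=\Phi_{M^+}$ and $f_c=\mathbb E_c\Phi$, and take brackets with respect to $M^+$. By Lemma 3, (12) and (13), each $\Phi(\xi)$ is within $2\gamma+o(1)$ in $L^1$ of a function of $C$. So for large $d$,
$$
\mathbb E|\Phi(\xi)-f_C(\xi)|\le5\gamma,\qquad\xi\in\Omega.\tag{27}
$$

*Step 2: derivatives.* The class is part of the message, so the stochastic integral in (9) has mean zero in each class. Thus $f_c$ is Lipschitz on $\Omega$, and almost everywhere
$$
2\partial_tf_c=\frac{\mathbb E_c|\langle uw^{\mathsf T}\rangle|^2}d,\qquad 2\partial_rf_c=p_c:=\frac{\mathbb E_c|\langle u\rangle|^2}d,\qquad 2\partial_sf_c=q_c:=\frac{\mathbb E_c|\langle\theta\rangle|^2}d .
$$
We have $q_c\le1$, since $C$ is independent of $\theta$. By claim 2 of Lemma 2, $p_c$ is nondecreasing in $s$ and in $r$ wherever $\tau>0$. In particular, $\psi_c$ is convex and nondecreasing on $[0,1)$. The process $S$ is independent of $(M^+,\mathbf V)$, so (7) gives
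$$
f_c(0,s,r)=\psi_c(r)+\Psi(s).\tag{28}
$$

*Step 3: an approximate equation.* Let $\mathcal E_c=\partial_tf_c-2\,\partial_rf_c\,\partial_sf_c$. By Cauchy–Schwarz,
$$
|\langle uw^{\mathsf T}\rangle-\langle u\rangle\langle w\rangle^{\mathsf T}|^2\le\langle|u|^2\rangle\|\Sigma\| .
$$
Since $|u|^2/d$ is bounded in $L^2$,
$$
\mathbb E|\mathcal E_C|\le\mathbb E\Big[\frac{\langle|u|^2\rangle}{2d}\big(2\|\Sigma\|^{1/2}+|Q-q_C|\big)\Big]\le K\big(\mathbb E\|\Sigma\|+\mathbb E|Q-q_C|\big)^{1/2}.\tag{29}
$$

Fix $t,r$ and let $\delta=\sqrt\gamma$. The process $\langle w\rangle$ is a martingale in the unit ball. So for $s'\in[s,s+\delta]$,
$$
\mathbb E|Q(s')-Q(s)|\le2\big(\mathbb EQ(s+\delta)-\mathbb EQ(s)\big)^{1/2}.
$$
The right side integrates over $s\in[0,\bar s]$ to at most $2\sqrt{\bar s\delta}$.

By (11) and (27), the average of $Q$ over $[s,s+\delta]$ is within $20\gamma/\delta+o(1)$ in $L^1$ of a function of $C$. Also $\mathbb E|q_C-\mathbb E[Q|C]|\le2\zeta_d$. Together these give
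$$
\int_0^{\bar s}\mathbb E|Q-q_C|\,\mathrm ds\le K\gamma^{1/4}+o(1).
$$
With (10) and (29), we obtain
$$
\mathbb E\int_{\Omega\cap\{s\le\bar s\}}|\mathcal E_C|\le K\gamma^{1/8}+o(1).\tag{30}
$$

*Step 4: comparison with an exact solution.* On $\Omega$ define the Lipschitz function
$$
g_c(t,s,r)=\max_{0\le x\le1}\Big\{\psi_c(r+tx)-F(x)+\frac{sx}2\Big\},
$$
and let $x^*$ be the largest maximizer. Since $\psi_c$ is convex, the objective has increasing differences in $(x,r)$. So $x^*$ is nondecreasing in $r$.

For fixed $x$, the objective is affine in $s$ and constant in the direction $(1,0,-x)$. Hence $2\partial_sg_c=x^*$ and $\partial_tg_c=x^*\partial_rg_c$ at interior points where $g_c$ is differentiable. By Lemma 1 and (28), $g_c=f_c$ at $t=0$. The function $\chi=|f_c-g_c|$ therefore vanishes at $t=0$ and satisfies, almost everywhere,
$$
\partial_t\chi\le p_c\,\partial_s\chi+x^*\,\partial_r\chi+|\mathcal E_c|.\tag{31}
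$$

First consider a class of probability at least $d^{-1/2}$. By Cauchy–Schwarz, for large $d$,
$$
\mathbb E_c|u|^2\le(n+\sqrt{2n}\,d^{1/4})/\tau_0\le\bar pd .
$$
Thus $p_c\le\bar p$, and $\chi$ is bounded by $K$ and is $K$-Lipschitz.

Integrate (31) over the shrinking rectangle $\mathcal B_t=[0,\bar s-\bar pt]\times[0,1-\tau_0-t]$. Since $p_c$ is nonnegative and nondecreasing in $s$, integration by parts gives
$$
\int_0^{a}p_c\,\partial_s\chi\,\mathrm ds\le\bar p\,\chi|_{s=a}.
$$
In the same way, $\int_0^{a}x^*\partial_r\chi\,\mathrm dr\le\chi|_{r=a}$. The motion of the two sides of $\mathcal B_t$ cancels these boundary terms. So for almost every $t$,
$$
\frac{\mathrm d}{\mathrm dt}\int_{\mathcal B_t}\chi\le\int_{\mathcal B_t}|\mathcal E_c| .
$$
The rectangle $\mathcal B_{t_1}$ contains $[0,2]\times[0,\tau_0]$. Since $\chi$ is bounded and Lipschitz, $\chi(t_1,s,0)\le K\big(\int_{\mathcal B_{t_1}}\chi\big)^{1/3}$ for $s\le1$.

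The remaining classes have total probability at most $2H(C)/\log d=o(1)$. For every class, the changes of $f_c$ and $g_c$ between $t=0$ and $t=t_1$ are bounded by integrals of $\mathbb E_c|u|^2/d$ along fixed segments of $\Omega$. By Cauchy–Schwarz, these classes contribute $o(1)$ to the expectation. Using (27) and (30), we conclude that for $s\le1$,
$$
\mathbb E|\Phi(t_1,s,0)-g_C(t_1,s,0)|\le K\gamma^{1/24}+o(1).\tag{32}
$$

*Step 5: the endpoint.* Let $\Delta(t)=I(Y;Z|V_t)=I(Y;Z)-I(Y;V_t)$. Mutual information is continuous along increasing $\sigma$-fields, so $\Delta(t)\to0$ as $t\to1$.

By (7), $d(\Phi(1,s,0)-\Phi(t,s,0))$ is a conditional information density. Its mean is at most
$$
I\big(\mathbf Y,\theta;\mathbf X_{[0,1]}\,\big|\,\mathbf X_{[0,t]},S_{[0,s]}\big)=n\Delta(t).
$$
An information density is below $-a$ with probability at most $e^{-a}$, so its negative part has mean at most $1$. Therefore
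$$
\mathbb E|\Phi(1,s,0)-\Phi(t,s,0)|\le\alpha\Delta(t)+2/d .
$$

The same argument gives the same bound for $\mathbb E|\Phi(0,0,x)-\Phi(0,0,t)|$ when $x\ge t$. It also gives $\mathbb E[\psi_C(1)-\psi_C(t)]\le\alpha\Delta(t)$. Each difference $\psi_c(1)-\psi_c(t)$ is nonnegative by data processing. So each $\psi_c$ is continuous at $1$, and hence convex on $[0,1]$. By convexity,
$$
0\le G_c(s)-g_c(t_1,s,0)\le\psi_c(1)-\psi_c(t_1).
$$

Together with (27) and (32), these bounds show that both expectations in (14) are at most $2\alpha\Delta(t_1)+K\gamma^{1/24}+o(1)$. Choose $\tau_0$, then $\gamma$, and then $d_0$. ∎

## Appendix D: Proof of Lemma 5

Work conditionally on $C=c$. Since $C$ is a function of $(\mathbf Y,M)$, the paths $V_{\cdot,i}$ remain independent given $(\mathbf Y,M)$, with laws $P_{V|Y}(\cdot|Y_i)$. Let $J$ be an independent uniform index, and put
$$
\tilde Y=Y_J,\qquad\tilde V_x=V_{x,J},\qquad\tilde U=\big(J,M,(V_{r,i})_{i\ne J}\big).
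$$
Then $\tilde U-\tilde Y-\tilde V$ is a Markov chain and $P_{\tilde V|\tilde Y}=P_{V|Y}$.

Conditioning on the class costs at most $K_1$ in relative entropy. So $\tilde Y$ has law $\ell P_Y$, where $\ell\le e^{K_1}$ and $\mathcal D(\ell P_Y\|P_Y)\le K_1/n$.

*Rate.* Let $\Pi=\prod_iP_{Y|V_r}(\cdot|V_{r,i})$. Relative entropy with respect to a product measure is superadditive, so
$$
nI(\tilde U;\tilde Y|\tilde V_r)\le\mathbb E_c\mathcal D(P_{\mathbf Y|M,\mathbf V_r,c}\|\Pi)\le I_c(M;\mathbf Y|\mathbf V_r)+K_1\le H_c(M|\mathbf V_r)+K_1.\tag{33}
$$

*Relevance.* For $x\le r$, the vector $\mathbf V_x$ is obtained from $\mathbf V_r$ by a fixed memoryless channel. The chain rule gives
$$
d\big(\psi_c(r)-\psi_c(x)\big)=\sum_i\mathbb E_c\mathcal D\big(P_{V_{r,i}|M,\mathbf V_x,(V_{r,j})_{j<i},c}\,\big\|\,P_{V_r|V_x}(\cdot|V_{x,i})\big).
$$
By convexity, each term can only increase if we also condition on $(V_{r,j})_{j>i}$. The variables $(V_{x,j})_{j\ne i}$ can then be dropped. Hence
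$$
d\big(\psi_c(r)-\psi_c(x)\big)\le nI(\tilde U;\tilde V_r|\tilde V_x)+K_1.\tag{34}
$$

*Restoring the source law.* Couple $\tilde Y$ maximally with $Y\sim P_Y$, using fresh randomness, and let $A$ be the indicator of $Y=\tilde Y$. By Pinsker's inequality, $\mathbb P(A=0)\le\sqrt{K_1/2n}$, so $H(A)=o(1)$.

On $A=1$, set $(U,V)=(\tilde U,\tilde V)$. On $A=0$, let $U$ be an erasure symbol and draw $V$ from $P_{V|Y}$. Then $U-Y-V$ is a Markov chain with the correct source law, and $A$ is a function of $U$. Conditioning on $A$ gives
$$
I(U;Y|V_r)\le I(\tilde U;\tilde Y|\tilde V_r)+2H(A),
$$
$$
I(\tilde U;\tilde V_r|\tilde V_x)\le I(U;V_r|V_x)+H(A)+\mathbb P(A=0)\,I(\tilde Y;\tilde V_1|A=0).
$$
The last term is at most
$$
\int(\ell(y)-1)_+\,\mathcal D(P_{Z|Y=y}\|P_Z)\,P_Y(\mathrm dy).
$$
This is $o(1)$, because $(\ell-1)_+$ is bounded by $e^{K_1}$ and has mean at most $\sqrt{K_1/2n}$, while the relative entropy is integrable.

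Finally, $I(U;Y)\le I(U;Y|V_r)+I(Y;Z)<\infty$, so $U$ is a test channel. The lemma follows from (33) and (34). ∎
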